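# The Candidate's formula in high dimensions: optimal use of one likelihood evaluation

Claude

*Autonomous unpublished manuscript*

The Candidate's formula recovers a marginal likelihood from one evaluation of the likelihood and an estimate of the posterior density at the same point. With a kernel estimate, the known error bound is small only when the number $m$ of posterior draws is exponential in the dimension $p$. We determine how many independent draws are needed for well-conditioned, strongly log-concave posteriors whose higher derivatives are bounded as for an effective sample size $n$. Fix an integer $L\ge2$, and suppose that $p^{L+1}/n^L\to0$ while $p^L/n^{L-1}$ stays away from zero as $p\to\infty$. Then uniformly consistent estimation from one evaluation is possible if and only if $m/p^L\to\infty$. Polynomially many draws therefore suffice whenever $n\ge p^{1+\gamma}$ with $\gamma>0$ fixed. The lower bound allows any estimator and any data-dependent evaluation point. It is attained in polynomial time at the sample mean. When $n\le p^{3/2}$, evaluation at the posterior mode can require $\exp(cp^2/n)$ draws.

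Keywords: Bayes factor, Candidate's formula, cumulants, curse of dimensionality, Edgeworth expansion, Laplace approximation, marginal likelihood, minimax rate

## 1. Introduction

Bayesian comparison of models rests on the marginal likelihood. For data $y$, a parameter $\theta\in R^p$, a likelihood $f(y\mid\theta)$ and a prior $\pi(\theta)$, this is

$$Z=\int_{R^p}q(\theta)\,d\theta,\qquad q(\theta)=f(y\mid\theta)\pi(\theta).\tag{1}$$

A posterior sample is often at hand, while further values of $q$ are expensive and its derivatives unavailable. We ask how accurately $Z$ can then be found when $p$ is large.

The classical analytic tool is Laplace's method (Tierney and Kadane 1986). With $n$ observations, its error in $\log Z$ is in general of order $p^2/n$ (Shun and McCullagh 1995, Katsevich 2024). Under operator-norm bounds on the derivatives, Katsevich and Katsevich (2026) obtained an expansion of $\log Z$ with remainder of order $p^{L+1}/n^L$. Its coefficients require high-order derivative tensors of $\log q$ at the mode.

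Simulation methods, such as those of Chib (1995) and Meng and Wong (1996), use conditional densities or many values of $q$. Recent finite-sample bounds depend on the overlap between the posterior and a proposal (Block and Shetty 2026, Micaletto 2026). Annealing needs polynomially many evaluations for well-conditioned log-concave targets (Ge, Lee and Lu 2020). The Laplace–Metropolis estimate and its volume correction (Lewis and Raftery 1997, DiCiccio *et al.* 1997) need only one, but they start from a normal approximation. Log-concavity alone cannot make one evaluation enough, since polynomially many random points do not determine the volume of a convex body (Eldan 2011).

Methods with one evaluation rely on the Candidate's formula (Besag 1989),

$$Z=q(\theta)/\pi(\theta\mid y).\tag{2}$$

Hsiao, Huang and Chang (2004) estimated the denominator by a kernel method and obtained a mean square relative error of order $m^{-4/(4+p)}$ from $m$ draws. They found that the mode need not be the best evaluation point, and they left open how to use the structure of the posterior in high dimensions.

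This article finds the optimal number of draws, and an optimal point, for a class of smooth log-concave posteriors. The number is of order $p^2$ when $p^{3/2}\ll n\le p^2$, of order $p^3$ when $p^{4/3}\ll n\le p^{3/2}$, and so on. We know of no earlier polynomial guarantee for one evaluation in these ranges. The main tool is an expansion of the log posterior density at its mean, which also covers regression models whose derivatives violate the usual operator-norm bounds. Section 2 gives the estimate and the theorems, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. The extrapolated Candidate's method

### 2.1. *The approach*

Write $\pi(\theta\mid y)=e^{-V(\theta)}$. Let $\mu$, $\Sigma$ and $\kappa_k$ be the posterior mean, covariance and $k$th cumulant tensor. For $0<s\le1$ put

$$F_s(x)=\frac p2\log(2\pi s)-\min_{\xi}\log E\exp\Big\{\xi^T(\theta-x)-\frac{1-s}{2s}|\theta-x|^2\Big\}.\tag{3}$$

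The expectation is the posterior average of a normal kernel with squared bandwidth $s/(1-s)$, tilted so that the weighted mean is $x$. As $s\to0$, $F_s$ tends to $V$. At $s=1$ the bandwidth is infinite and $F_1=\frac p2\log 2\pi+J$, where $J$ is the Legendre transform of the cumulant generating function. We shall extrapolate from $s=1$ to $s=0$ using

$$\partial_sF_s=\tfrac12\operatorname{tr}(WQ),\qquad W=\nabla^2F_s-I,\qquad Q=(I+sW)^{-1}.\tag{4}$$

This is a form of the flow equation of Wetterich (1993), and is verified in Lemma 3.

The tensors $J_k=\nabla^kJ(\mu)$ are functions of the cumulants. We have $J_2=\Sigma^{-1}$, and repeated differentiation of the inverse Hessian gives, for $k\ge3$,

$$J_k=\sum_{\mathcal T}(-1)^{\text{number of vertices of }\mathcal T}\,\mathcal T.\tag{5}$$

The sum is over trees with $k$ labelled free ends, called legs. Each vertex has some degree $l\ge3$ and carries $\kappa_l$, each edge and leg carries $\Sigma^{-1}$, and adjacent indices are contracted.

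A *diagram* is a connected graph with at least one edge, possibly with loops and multiple edges, in which a vertex of degree $k$ carries a tensor of order $k$. Its value is found by giving each edge an index, multiplying the tensor entries, and summing over the indices. Its *excess* is the number of edges minus the number of vertices. It is *bridgeless* if every edge lies on a cycle.

Suppose that $\Sigma=I$. Repeated differentiation of (4) expresses

$$-\sum_{j=1}^{3L-1}\frac{(-1)^j}{j!}\,\partial_s^jF_s(\mu)\Big|_{s=1}\tag{6}$$

as a linear combination of bridgeless diagrams in $J_3,J_4,\ldots$, with coefficients depending only on $L$. The rules are listed in the proof of Theorem 1. Let $E_L$ be the part of (6) with excess at most $L-1$. It involves only $J_3,\ldots,J_{2L}$. For general $\Sigma$, insert a vertex carrying $\Sigma$ in every edge, which makes $E_L$ affine invariant. We have $E_1=0$ and, when $\Sigma=I$,

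$$E_2=\frac18\sum_{i,j}\kappa_{iijj}-\frac18\sum_{i,j,k}\kappa_{iik}\kappa_{jjk}-\frac1{12}\sum_{i,j,k}\kappa_{ijk}^2.\tag{7}$$

This is the familiar first Edgeworth correction (McCullagh 1987).

Given $m$ independent posterior draws, the estimate of order $L$ is computed as follows.

1. Find the mean $\hat\theta$ and covariance $\hat\Sigma$ of half of the draws, and evaluate $q(\hat\theta)$. Multiply the other draws by $\hat\Sigma^{-1/2}$, and write $I+\Delta$ for their population covariance.
2. In these coordinates, turn $\frac12\log\det(I+\Delta)-E_L$ into a polynomial $\Psi$ in $\Delta$ and the cumulants. To do so, substitute (5) and truncate the power series of $\log(I+\Delta)$ and $(I+\Delta)^{-1}$ after degree $6L$.
3. Regard $\operatorname{tr}\Delta^k$ as a cycle with $k$ vertices. Share the transformed draws equally among the vertices of all the diagrams. When a vertex carries $J_k$, share its batch among the vertices of its trees. Within a batch, estimate $\kappa_l$ by averaging, over disjoint groups $X_1,\ldots,X_l$ of draws, the real part of
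$$\frac1l\Big(\sum_{a=1}^le^{2\pi\mathrm ia/l}X_a\Big)^{\otimes l}.\tag{8}$$
Use $\Delta=\kappa_2-I$, and substitute these estimates to obtain $\hat\Psi$.
4. Report
$$\log\hat Z=\log q(\hat\theta)+\tfrac12\log\det(2\pi\hat\Sigma)+\hat\Psi.\tag{9}$$

Formula (8) is due to Good (1975). Unbiased estimation of an expansion around a pilot estimate is a standard device for smooth functionals (Nemirovski 2000).

### 2.2. *Theoretical results*

Fix $L\ge1$, $B\ge2$ and $K\ge12L(L+2)$. Positive constants $c$ (small) and $C$ (large) depend only on these three numbers and may change between occurrences. Let $g$ be standard normal in $R^p$.

The class $\mathcal P(p,\varepsilon)$ consists of all $q=Ze^{-V}$, with $Z>0$ arbitrary and $V\in C^K$, such that the following hold everywhere after some invertible affine change of parameter.

C1. $B^{-1}I\preceq\nabla^2V\preceq BI$.

C2. For some seminorm $\|\cdot\|_*$ with $E\|g\|_*^2\le\varepsilon$, and for $3\le k\le K$,
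$$|\nabla^kV[u,v,w_3,\ldots,w_k]|\le B\,|u|\,|v|\prod_{l=3}^k\|w_l\|_*.$$

The estimate does not need to know the change of parameter or the seminorm. We call $n=p/\varepsilon$ the *effective sample size*; the basic case is $\|w\|_*=|w|/\sqrt n$. Condition C2 is a higher-order relative of the generalized self-concordance of Bach (2010). Mixed norms were used for dimension-free semiclassical expansions by Sjöstrand (1993).

**Theorem 1.** *If $p\varepsilon^L\le c$, every member of $\mathcal P(p,\varepsilon)$ satisfies*
$$\Big|\log\pi(\mu\mid y)+\tfrac12\log\det(2\pi\Sigma)-E_L\Big|\le Cp\varepsilon^L.$$

The correction $E_L$ may diverge with $p$, so the posterior need not be close to a normal distribution. Although $E_L$ involves tensors with $p^{2L}$ entries, it can be estimated from far fewer draws.

**Theorem 2.** *If $p\varepsilon^L\le c$ and $m\ge Cp^2$, then for every member of $\mathcal P(p,\varepsilon)$ the estimate* (9) *satisfies, with probability at least $0.9$,*
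$$|\log(\hat Z/Z)|\le C\Big(\sqrt{p^L/m}+p\varepsilon^L\Big).$$

A *one-point procedure* is any rule, possibly randomized, that sees $m$ independent posterior draws, chooses a point, learns the exact value of $q$ there, and reports $\hat Z$.

**Theorem 3.** *Let $p\ge C$, $\varepsilon\le1/2$ and $m\ge1$. For every one-point procedure there is a member of $\mathcal P(p,\varepsilon)$, with $\|w\|_*=|w|/\sqrt n$, for which*
$$|\log(\hat Z/Z)|\ge c\min\Big\{\sqrt{p^L/m},\ p\varepsilon^{L-1},\ 1\Big\}$$
*with probability at least $1/2$.*

Theorems 2 and 3 together give the exact order of the number of draws.

**Corollary 1.** *Let $L\ge2$, $p\ge C$ and $Cp\varepsilon^L\le\eta\le c\min\{1,p\varepsilon^{L-1}\}$. The least $m$ for which a one-point procedure achieves $|\log(\hat Z/Z)|\le\eta$ with probability $0.9$ throughout $\mathcal P(p,\varepsilon)$ lies between $cp^L/\eta^2$ and $Cp^L/\eta^2$.*

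*If $p\to\infty$ and $p\varepsilon^L\to0$ while $p\varepsilon^{L-1}$ stays away from zero, then $\hat Z/Z\to1$ in probability, uniformly over the class, is achievable if and only if $m/p^L\to\infty$.*

For $n=p^{1+\gamma}$ with $0<\gamma\le1$, the exponent is $L=\lfloor1/\gamma\rfloor+1$. No point improves on the sample mean by more than a constant factor. The mode can be far worse, even when its location is supplied free.

**Theorem 4.** *Let $\varepsilon\le c$ and $p\varepsilon^2\ge1$. Two members of $\mathcal P(p,\varepsilon)$ have the same mode and the same value of $q$ there, have posteriors within total variation distance $e^{-cp\varepsilon}$, and satisfy $\log(Z_1/Z_0)\ge cp\varepsilon$. Hence a procedure that evaluates only at the mode and uses at most $e^{cp\varepsilon}/10$ draws has, for one of them, error at least $cp\varepsilon/2$ in $\log Z$ with probability at least $0.45$.*

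### 2.3. *Guidelines for implementation*

1. *Choice of Order*. Take the least $L$ for which $p\varepsilon^L$ is small compared with the required accuracy. Each further order multiplies the variance bound by $p$.

2. *Cost*. The number and sizes of the trees and diagrams depend only on $L$. Direct contraction computes (9) in $O(mp^{2L}+p^C)$ arithmetic operations.

3. *Local Strong Convexity*. Suppose that $V$ is convex with mode $0$, and satisfies C2 and the upper bound in C1. Suppose that the lower bound holds only for $|x|\le2R$, where $R^2\ge Cp$. Theorem 2 then holds with $\varepsilon+p/R^2$ in place of $\varepsilon$, and with the failure probability increased by $Cme^{-cR^2}$.

   To see this, add $R^2\phi(|x|^2/R^2)$ to $-\log q$, where $\phi$ is smooth and convex, vanishes on $[0,1]$, and has slope one on $[4,\infty)$. The result satisfies C1 and C2, for a larger constant $B$, with squared seminorm $\|w\|_*^2+|w|^2/R^2$. It changes $q$ only where $|x|>R$. There convexity gives $V(x)-V(0)\ge R|x|/(2B)$, while $V(x)-V(0)\le B|x|^2/2$ everywhere. Integrating these bounds shows that the region has posterior mass at most $e^{-cR^2}$. The two samples can thus be coupled to agree and to lie in $|x|\le R$, except with the stated probability.

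## 3. Examples

### 3.1. *Bounded derivative tensors*

Let $-\log q=nv$. Suppose that the eigenvalues of $\nabla^2v$ lie between positive constants, and that the derivatives of $v$ of orders $3$ to $K$ have bounded operator norms. In the coordinates $x=\sqrt n\,\theta$, C1 and C2 hold with $\|w\|_*=|w|/\sqrt n$ and $\varepsilon=p/n$. Theorem 3 uses only such models, so both halves of Corollary 1 apply to this smaller class.

### 3.2. *Regression models*

Consider a regression with $N$ observations and a normal prior. Standardize the design so that the negative log-likelihood is $\sum_i\ell_i(a_i^Tx)$ with $\sum_ia_ia_i^T=I$. The numbers $|a_i|^2$ are the leverages. If $|\ell_i^{(k)}|\le B$ for $3\le k\le K$, as in logistic regression, then C2 holds with

$$\|w\|_*=\max_i|a_i^Tw|,\qquad \varepsilon=C\log(2N)\max_i|a_i|^2.$$

Suppose that the leverages are $O(p/N)$, and that C1 holds, or its local version with $R$ of order $\sqrt N$. Then polynomially many draws suffice whenever $N\ge p^{1+\gamma}$ with $\gamma>0$ fixed. Section 3.1 does not cover this case: a single observation can contribute $(p/N)^{k/2}$ to the operator norm of the $k$th derivative, which exceeds $N^{1-k/2}$ once $p^{k/2}>N$.

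### 3.3. *Products of gammas*

A product of $p$ gamma densities of shape $a$ does not satisfy C1, but it provides a check on (7). The standardized cumulants of each coordinate are $\kappa_3=2/\sqrt a$ and $\kappa_4=6/a$, so $E_2=-p/(12a)$. Stirling's series confirms that

$$\log\pi(\mu\mid y)=-\tfrac12\log\det(2\pi\Sigma)-p/(12a)+O(p/a^3).$$

With $a=n/p$, the uncorrected normal approximation at the mean is wrong by a factor of about $\exp\{p^2/(12n)\}$.

## 4. Concluding remarks

Under C1 and C2, the cost of the Candidate's formula is governed by the ratio of dimension to sample size. It rises by one power of $p$ each time a further term of the expansion becomes significant. Theorems 2 and 4 give a strong high-dimensional form of the finding of Hsiao, Huang and Chang (2004) that the mode is not always the best point.

Their compromise between high density and low Hessian also reappears. Since $\min F_1=\frac p2\log2\pi$, Lemma 3 with $N=1$ gives, for $\varepsilon\le c$,

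$$\log Z=\max_\theta\log\frac{(2\pi)^{p/2}q(\theta)}{\{\det\nabla^2V(\theta)\}^{1/2}}+O(p\varepsilon).$$

The later iterates in that lemma give approximations with error $O(p\varepsilon^N)$ that use derivatives instead of draws.

The results have limits. They assume independent draws and fixed $L$, and so exclude $n$ proportional to $p$. The constants and the smoothness order $K$ are not optimized, and we report no numerical experiments. The lower bounds concern the class, and a particular model may be easier. The optimal number of draws for several evaluation points is not determined here.

## Appendix of proofs

For a tensor $T$, let $|T|$ be the Euclidean norm of its entries and $\|T\|$ its operator norm, the supremum over unit vectors in all slots.

A law satisfying C1 has $B^{-1}I\preceq\Sigma\preceq BI$. It and its powers satisfy the Poincaré inequality $\operatorname{var}\phi\le BE|\nabla\phi|^2$. Also $P(\phi-E\phi\ge t)\le e^{-t^2/(2B)}$ for 1-Lipschitz $\phi$. See Brascamp and Lieb (1976) and Ledoux (2001); the lower bound on $\Sigma$ is the Cramér–Rao inequality.

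If $\|A\|\le1$, then $g$ has the law of $Ag$ plus an independent centred vector, so $E\|Ag\|_*^2\le\varepsilon$. Taking a rank-one projection gives $\|w\|_*\le\sqrt\varepsilon|w|$. It also follows that a linear change of coordinates with bounded norm and bounded inverse preserves C1 and C2, after rescaling the seminorm and enlarging $B$. For Theorems 1 and 2 we replace $\|w\|_*^2$ by $(\|w\|_*^2+\varepsilon|w|^2/p)/2$, again enlarging $B$.

For a tensor of order $k\ge2$, not necessarily symmetric, let $\|T\|_\diamond$ be the least constant such that, for all $a\ne b$,
$$|T[w_1,\ldots,w_k]|\le\|T\|_\diamond|w_a||w_b|\prod_{l\ne a,b}\|w_l\|_*.$$
For $\varepsilon\le1$ we then have
$$\|T\|\le\|T\|_\diamond\le(2p/\varepsilon)^{(k-2)/2}\|T\|.\tag{10}$$

Four lemmas are needed for Theorem 1. The first is related to the bounds of Mingo and Speicher (2012) for graphs of matrices. A *ring* of tensors $T_1,\ldots,T_r$ is obtained by contracting two slots of each in a cycle and leaving the other slots free.

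**Lemma 1.** *A ring with at least two free slots has $\diamond$-norm at most $\varepsilon\prod_l\|T_l\|_\diamond$. A bridgeless diagram of excess $j$ has absolute value at most $p\varepsilon^j\prod_v\|T_v\|_\diamond$.*

**Proof:** Normalize so that $\|T_l\|_\diamond=1$. Fill two free slots with Euclidean unit vectors $u,v$, and the others with vectors of $*$-norm one. The ring becomes $\operatorname{tr}(M_1\cdots M_r)$. There are three kinds of factor $M$.

- If $M$ contains neither $u$ nor $v$, then $\|M\|\le1$.
- If it contains one of them, then $|Mg|\le\|g\|_*$, so $|M|^2=E|Mg|^2\le\varepsilon$.
- If it contains both and $\|A\|\le1$, then $|\operatorname{tr}(MA)|=|E\,g^TMAg|\le E\|g\|_*\|Ag\|_*\le\varepsilon$.

The first claim follows, using the Cauchy–Schwarz inequality when $u$ and $v$ lie in different factors.

A diagram that is a single cycle has excess zero and is the trace of a product of matrices, so the second claim holds for it. In any other bridgeless diagram, contract one cycle to a vertex carrying the corresponding ring. The new diagram is bridgeless and has an edge, so this vertex has degree at least two. The excess has fallen by one, and induction finishes the proof. □

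**Lemma 2.** *Let $X_1,\ldots,X_k$, $2\le k\le K$, be independent with a common law satisfying C1, and put $Y=\sum_ae^{2\pi\mathrm ia/k}X_a$. Then, for all real tensors $S$ and vectors $u$,*
$$EY^{\otimes k}=k\kappa_k,\qquad\operatorname{var}\langle S,Y^{\otimes k}\rangle\le C|S|^2,\qquad|\kappa_k[u,\cdot]|\le C|u|,\qquad\|J_k\|\le C.$$

**Proof:** By additivity, the $j$th cumulant of $Y$ is zero for $j<k$ and $k\kappa_k$ for $j=k$. Hence $EY^{\otimes j}=0$ for $1\le j<k$, and the first claim holds. For symmetric $S$ of order $j\le k$, the Poincaré inequality gives
$$\operatorname{var}\langle S,Y^{\otimes j}\rangle\le C\sum_iE|\langle S[e_i,\cdot],Y^{\otimes(j-1)}\rangle|^2.$$
For $j>1$ the variables on the right are centred. Induction on $j$ therefore bounds the variance by $C|S|^2$.

Applying Cauchy–Schwarz to $k\langle\kappa_k,u\otimes S\rangle=E(u^TY)\langle S,Y^{\otimes(k-1)}\rangle$ gives the third claim. The operator norm of a tree is at most the product of the operator norms of its tensors, so (5) gives the fourth. □

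For positive definite $M$, put $Q_s(M)=\{(1-s)I+sM\}^{-1}$ and $H_s(M)=\frac12\operatorname{tr}\{(M-I)Q_s(M)\}$. Equation (4) reads $\partial_sF_s=H_s(\nabla^2F_s)$. Define its Picard iterates by
$$F_s^0=V,\qquad F_s^{r+1}=V+\int_0^sH_\sigma(\nabla^2F_\sigma^r)\,d\sigma.$$
In particular $F_1^1=V+\frac12\log\det\nabla^2V$. Write $\|U\|_{(k)}=\max_{2\le j\le k}\sup_x\|\nabla^jU(x)\|_\diamond$.

**Lemma 3.** *Under C1 and C2, equation* (4) *holds, $B^{-1}I\preceq\nabla^2F_s\preceq BI$, and $|F_s-V|\le Cps$. If $\varepsilon\le c$, $N\ge1$ and $2N+2\le K$, then $\|F_s^N\|_{(K-2N)}\le2B$ and*
$$\sup_x|F_s(x)-F_s^N(x)|\le Cp(s\varepsilon)^N.\tag{11}$$

**Proof:** Put $t=1/s-1$ and $\Lambda_t(\xi)=\log E\exp(\xi^T\theta-t|\theta|^2/2)$, with Legendre transform $\Lambda_t^*$. Then
$$F_s(x)=\Lambda_t^*(x)-t|x|^2/2+\tfrac p2\log(2\pi s).$$
The matrix $\nabla^2\Lambda_t$ is the covariance of a tilted law, and lies between $(B+t)^{-1}I$ and $(B^{-1}+t)^{-1}I$. Thus $F$ is smooth in $(s,x)$ and has the stated Hessian bounds.

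By the envelope theorem, the $t$-derivative of $\Lambda_t^*(x)-t|x|^2/2$ is half the trace of the covariance of the tilted law with mean $x$. That covariance is $(\nabla^2F_s+tI)^{-1}=sQ$. Hence $\partial_sF_s=\operatorname{tr}(I-Q)/(2s)$, which is (4).

Bounding $V$ above and below by its quadratic Taylor bounds at $x$ in (3) gives
$$\tfrac p2\log(1-s+s/B)\le F_s(x)-V(x)\le\tfrac p2\log(1-s+sB).$$

Next, the resolvent identity gives
$$H_s(M)-H_s(M')=\tfrac12\operatorname{tr}\{Q_s(M)(M-M')Q_s(M')\}.\tag{12}$$
Let $U,U'$ have Hessians at least $(2B)^{-1}I$ and $\|\cdot\|_{(k+2)}$-norms at most $2B$. A derivative of order $j\in[2,k]$ of $H_s(\nabla^2U)$ is a sum of boundedly many rings with $j$ free slots. The same holds for (12) at $M=\nabla^2U$, $M'=\nabla^2U'$, and there each ring contains one derivative of $U-U'$. By Lemma 1,
$$\|H_s(\nabla^2U)\|_{(k)}\le C\varepsilon,\qquad\|H_s(\nabla^2U)-H_s(\nabla^2U')\|_{(k)}\le C\varepsilon\|U-U'\|_{(k+2)}.\tag{13}$$
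For $\varepsilon\le c$, induction on $r\le N$ now gives
$$\|F_s^r-V\|_{(K-2r)}\le C\varepsilon\le(2B)^{-1},\qquad\|F_s^r-F_s^{r-1}\|_{(K-2r)}\le C(s\varepsilon)^r.$$
By (12), it follows that $|\partial_sF_s^N-H_s(\nabla^2F_s^N)|\le Cp(s\varepsilon)^N$.

Fix $s_0$, and let $a=Cp(s_0\varepsilon)^N$ bound this residual for $s\le s_0$. Either function $D=\pm(F-F^N)$ is bounded and continuous on $[0,s_0]\times R^p$, and vanishes at $s=0$. The gradient of $H_s$ at $M$ is $Q_s(M)^2/2$. Averaging it along the segment between the two Hessians gives
$$\partial_sD\le\tfrac12\operatorname{tr}(A\nabla^2D)+a,\qquad0\preceq A\preceq4B^2I.$$
For $\delta>0$, the function $D-\delta|x|^2-(a+5B^2p\delta)s$ attains its maximum. At a maximum with $s>0$ we would have $\nabla^2D\preceq2\delta I$ and $\partial_sD\ge a+5B^2p\delta$, contradicting the last display. So the maximum is at $s=0$ and is not positive. Letting $\delta\to0$ gives $D\le a$, which proves (11). □

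**Lemma 4.** *Under C1 and C2 with $p\varepsilon^L\le c$, we have $\|F_s\|_{(6L)}\le C$ for $0<s\le1$. In particular $\|J_k\|_\diamond\le C$ for $2\le k\le6L$.*

**Proof:** Take $N=6L(L+1)$ and $2\le k\le6L$, so that $2k\le K-2N$. Put $D=F_s-F_s^N$.

After division of the variable by $\sqrt s$, each tilted law in the preceding proof satisfies C1. The tensor $\nabla^{2k}F_s(x)$ is $s^{-k}$ times the tensor $J_{2k}$ of such a law. Lemmas 2 and 3 and (10) therefore give $\|\nabla^{2k}D\|\le Cs^{-k}$.

Apply the Landau–Kolmogorov inequality $\|\phi^{(k)}\|_\infty^2\le C\|\phi\|_\infty\|\phi^{(2k)}\|_\infty$ along every line, and polarize. With (11), this gives
$$\|\nabla^kD\|^2\le Cp\varepsilon^Ns^{N-k}\le Cp\varepsilon^N.$$
Since $p\le\varepsilon^{-L}$, inequality (10) yields $\|\nabla^kD\|_\diamond^2\le C\varepsilon^{N-L-(L+1)(k-2)}\le C$. Adding the bound on $F_s^N$ proves the lemma. □

**Proof for Theorem 1:** By affine invariance take $\Sigma=I$. At $s=1$ and $x=\mu$ we have $F=\frac p2\log2\pi$, $W=0$ and $Q=I$. The matrix $\partial_sW=\frac12\nabla^2\operatorname{tr}(WQ)$ is a sum of rings with two free slots. Lemmas 1 and 4 give $\|\partial_sW\|\le C\varepsilon$. Hence
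$$\|W\|\le C\varepsilon\quad\text{at }x=\mu,\text{ for all }s.\tag{14}$$

Consider terms $s^aG$, where $a\ge0$ and the vertices of $G$ carry $Q$, $W$, or $\nabla^kF$ with $k\ge3$. Define the weight of a term as the total degree of the vertices not carrying $Q$, minus $2a$. We claim that $\partial_s^jF$ is a universal linear combination of bridgeless terms of weight $2j$, with all degrees at most $2j$.

For $j=1$ this is (4). Further derivatives follow the rules
$$\nabla W=\nabla^3F,\qquad\nabla Q=-sQ(\nabla^3F)Q,$$
$$\partial_sQ=-QWQ-sQ(\partial_sW)Q,\qquad\partial_s\nabla^kF=\tfrac12\nabla^k\operatorname{tr}(WQ).$$
Each $\nabla$ raises the weight by one. So $\partial_s\nabla^kF$ is a sum of rings of weight $k+2$ with $k$ free slots. Thus $\partial_s$ raises the weight by two, whether it acts on a vertex or on $s^a$, and it raises the largest degree by at most two. It alters a graph only by subdividing edges and by replacing a vertex with a ring. Neither operation creates a bridge, and the claim follows.

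Suppose that a term of $\partial_s^jF$ has excess $e$ and has $b$ vertices carrying $W$. By Lemmas 1 and 4 and (14), its absolute value at $\mu$ is at most $Cp\varepsilon^{e+b}$. A vertex of degree $k\ge3$ contributes $(k-2)/2\ge k/6$ to $e$, and a vertex carrying $W$ contributes $1\ge2/6$ to $b$. These degrees total at least $2j$, so $e+b\ge j/3$. Consequently
$$|\partial_s^{3L}F_s(\mu)|\le Cp\varepsilon^L.$$

Apply Taylor's theorem at $s=1$ and let $s\to0$. It shows that $-V(\mu)+\frac p2\log2\pi$ differs from (6) by at most $Cp\varepsilon^L$. The diagrams of (6) omitted from $E_L$ have excess at least $L$, and obey the same bound. □

One more lemma is needed for Theorem 2. Call a random tensor $\hat T$ an *$m$-accurate* estimate of $T$ if $E\hat T=T$ and $\operatorname{var}\langle\hat T,S\rangle\le C|S|^2/m$ for all $S$.

**Lemma 5.** *Let $m\ge p$ and $\varepsilon\le1$. In a graph of bounded size, replace the tensors by independent $m$-accurate estimates.*

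*(a) Suppose that the graph is a tree with legs, and that each tensor satisfies $|T[u,\cdot]|\le C|u|$ in every slot. Then the resulting tensor is $m$-accurate.*

*(b) Suppose that the graph is a bridgeless diagram of excess $j$, and that each tensor has $\diamond$-norm at most $C$. Then the resulting value is unbiased, with variance at most $Cp^{j+1}/m$.*

**Proof:** Unbiasedness follows from independence. In case (a), contract the legs with a fixed tensor $S$. In both cases the error is a sum, over nonempty sets $A$ of vertices, of terms
$$\Big\langle\bigotimes_{v\in A}(\hat T_v-T_v),\,S_A\Big\rangle,$$
where $S_A$ is the contraction of everything outside $A$. The covariance operator of a tensor product of independent centred tensors is the tensor product of their covariance operators. So the term has second moment at most $Cm^{-|A|}|S_A|^2$.

Deleting $A$ leaves connected pieces. We count an edge with both ends in $A$ as a further piece, carrying the identity matrix.

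(a) Let the piece $P$ have $d_P\ge1$ connections to $A$. Since the graph is a tree, $\sum_P(d_P-1)=|A|-1$. Root the piece at any one connection and compose the maps $u\mapsto T[u,\cdot]$. This shows that its tensor satisfies $|T_P[u,\cdot]|\le C|u|$.

Now view $T_P$ as an operator from its legs to its connections. Summing over basis vectors in $d_P-1$ of the connections bounds its squared norm by $Cp^{d_P-1}$. Hence $|S_A|^2\le Cp^{|A|-1}|S|^2$, and (a) follows because $p\le m$.

(b) Here $S_A$ is the tensor product of the $T_P$. For an identity piece, $|T_P|^2=p$. For any other piece, $|T_P|^2$ is the value of the diagram formed by joining two copies of $P$ along their connections.

This doubled diagram is bridgeless. Indeed $P$ has at least two connections, and any bridge of $P$ has connections on both sides, since otherwise the original diagram would have a bridge. By Lemma 1, $|T_P|^2\le Cp$.

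A piece with $v_P$ vertices accounts for at least $v_P+1$ edges, including its connections. If there are $v$ vertices and $r$ pieces in all, then $v+j\ge v-|A|+r$. Thus $r\le j+|A|$, and the second moment is at most $Cp^j(p/m)^{|A|}\le Cp^{j+1}/m$. □

**Proof for Theorem 2:** All contractions are orthogonally invariant, so the error of (9) is unchanged by an affine change of parameter. We use coordinates in which C1 and C2 hold. The class grows with $\varepsilon$, and $p/m^L\le p/m\le\sqrt{p^L/m}$, so we may assume $\varepsilon\ge1/m$.

Since $E\nabla V(\theta)=0$, C1 gives $|\nabla V(\mu)|\le C\sqrt p$. The covariance of $\hat\theta$ is at most $CI/m$. Therefore
$$E|V(\hat\theta)-V(\mu)|\le E|\nabla V(\mu)^T(\hat\theta-\mu)|+CE|\hat\theta-\mu|^2\le C\sqrt{p/m}.\tag{15}$$

The draws are sub-Gaussian, so $E\|\hat\Sigma-\Sigma\|\le C\sqrt{p/m}$ (Vershynin 2018, Theorem 4.7.1). With probability at least $0.99$, it follows that $\|\Delta\|\le Cm^{-1/4}\le1/2$. Condition on such a first half of the sample. The transformed law satisfies C1 and C2 with a larger constant, and we work in its coordinates.

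Let $\tilde J_k$, $3\le k\le2L$, denote (5) after the truncation in step 2. Lemma 2 gives
$$\|\tilde J_k-J_k\|\le C\|\Delta\|^{6L+1}\le Cm^{-3L/2}.$$
Since $p/\varepsilon\le m^{3/2}$, inequality (10) gives $\|\tilde J_k-J_k\|_\diamond\le C/m$. Lemma 4 then gives $\|\tilde J_k\|_\diamond\le C$. By Lemma 1 and multilinearity, the truncation changes $E_L$ by at most $Cp/m$. It changes the log determinant by at most $Cp\|\Delta\|^{6L+1}\le Cp/m$. Theorem 1, read in the original coordinates, now gives
$$\big|\tfrac12\log\det(2\pi\hat\Sigma)+\Psi-V(\mu)\big|\le C(p\varepsilon^L+p/m).\tag{16}$$

Each batch has at least $cm$ draws. By Lemma 2, the estimates of $\Delta$ and of the cumulants are $m$-accurate. By Lemma 5(a), so are the estimates of the $\tilde J_k$. Every diagram in $\Psi$ is bridgeless with excess at most $L-1$, and its vertices use independent batches. Lemma 5(b) gives
$$E(\hat\Psi-\Psi)^2\le Cp^L/m.\tag{17}$$
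Finally, $\log Z=\log q(\hat\theta)+V(\hat\theta)$ by (2). Combining (15)–(17) with Markov's inequality proves the theorem. □

In the last two proofs, $\rho$ is a fixed smooth odd function with $0\le\rho'\le1$, $\rho'=1$ on $[-1,1]$ and $\rho'=0$ outside $(-2,2)$.

**Proof for Theorem 3:** Put $n=p/\varepsilon\ge2p$,
$$\eta=c_1\min\{\sqrt{p^L/m},\,p\varepsilon^{L-1},\,1\},\qquad\tau=\eta p^{-L/2},$$
where $c_1\le1$ is chosen below. Then $m\tau^2\le1$.

*The family.* Let $h_1,\ldots,h_d$ be a basis of the homogeneous harmonic polynomials of degree $L$, orthonormal under the standard normal law. Here $d\asymp p^L$. Rotation invariance gives
$$\sum_ih_i(x)^2=d|x|^{2L}/E|g|^{2L}\asymp|x|^{2L}.$$
Define the bounded map $\psi=(\psi_0,\ldots,\psi_d)$ by
$$\psi_0(x)=p^{-L/2}\Big\{n\rho\Big(\frac{|x|^2-p}n\Big)\Big\}^L,\qquad\psi_i(x)=h_i(x)\rho'(|x|^2/n)\quad(i\ge1).$$
Using $\psi_0$ when $\big||x|^2-p\big|\ge p/2$, and the other coordinates otherwise, we get
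$$|\psi(x)|\ge cp^{L/2}\quad\text{for every }x.\tag{18}$$
For a unit vector $e$,
$$E\{e^T\psi(g)\}^4\le C,\qquad E|\nabla(e^T\psi)(g)|^2\le C.\tag{19}$$
For $\psi_0$ this follows from the bounded moments of $(|g|^2-p)/\sqrt p$. For a harmonic polynomial $h$ of unit norm it follows from $Eh^4\le9^L$ (hypercontractivity) and $E|\nabla h|^2=L$.

For $b\in R^{d+1}$ let $\pi_b(x)\propto\exp\{-|x|^2/2+b^T\psi(x)\}$, and put
$$\|b\|_\circ=|b_0|+p^{-1/2}\max_{|x|=1}\Big|\sum_{i\ge1}b_ih_i(x)\Big|+p^{-L/2}|b|.$$
Give $b$ the distribution $N(0,\tau^2I)$. By polarization, the maximum is at most twice the maximum over a net of $C^p$ points. At each point the sum is normal with variance at most $C\tau^2$. We can therefore fix $C_1$ so that $P(\|b\|_\circ\le C_1\tau)\ge0.9$ and $\|e\|_\circ\le C_1$ for all unit $e$. Let $\mathcal B$ be the convex set $\{\|b\|_\circ\le2C_1\tau\}$.

*Membership in the class.* For $b\in\mathcal B$ write $b^T\psi(x)=nu(x/\sqrt n)$. The function $u$ is constant outside the ball of radius two. Its derivatives of orders $1$ to $K$ have operator norms at most
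$$C\tau\big(p^{-L/2}n^{L-1}+p^{1/2}n^{L/2-1}\big)=C\eta\Big\{\frac1{p\varepsilon^{L-1}}+\Big(\frac{\varepsilon}{p\varepsilon^{L-1}}\Big)^{1/2}\Big\}\le Cc_1.$$
Choose $c_1$ to make this at most $1/10$. Then $Z\pi_b\in\mathcal P(p,\varepsilon)$ for every $Z>0$, with $\|w\|_*=|w|/\sqrt n$.

*The information in one draw.* Let $b\in\mathcal B$ and $\phi=2b^T\psi$. The function $|\nabla\phi|$ is $1/5$-Lipschitz, and by (19) its mean under the standard normal law is at most $C$. The Gaussian inequality $Ee^{\phi-E\phi}\le E\exp(\pi^2|\nabla\phi|^2/8)$ (Pisier 1986) and concentration give $Ee^{\phi-E\phi}\le C$. By Jensen's inequality, the density of $\pi_b$ relative to the standard normal law has second moment at most $C$. Cauchy–Schwarz and (19) then give
$$E_{\pi_b}(e^T\psi)^2\le C\qquad(b\in\mathcal B,\ |e|=1).\tag{20}$$

*Removing the evaluation.* Let $\log Z$ be uniform on $[-T,T]$ and independent of $b$. At its chosen point $x$, the procedure observes $U=\log Z+\log\pi_b(x)$. As $T\to\infty$, replacing $U$ by a uniform variable independent of $b$, the draws and the randomization changes their joint law by $o(1)$ in total variation. The error is $\log\pi_b(x)-a$, where $a=U-\log\hat Z$. It therefore suffices to show that
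$$P\big(\|b\|_\circ\le C_1\tau,\ |\log\pi_b(x)-a|\le c_2\eta\big)\le0.1\tag{21}$$
whenever $x$ and $a$ are functions of the draws and of independent randomness. Indeed, with probability at least $0.8-o(1)$ the model is then in the class and the error exceeds $c_2\eta$. Some fixed $(b,Z)$ must then satisfy the theorem.

*Proof of* (21). Condition on the draws and the independent randomness, which fixes $x$, $a$ and $e=\psi(x)/|\psi(x)|$. Condition also on the component of $b$ orthogonal to $e$. Let $\lambda$ be the conditional density of $t=b^Te$. On the interval where $b\in\mathcal B$, (20) gives
$$(\log\lambda)''=-\tau^{-2}-m\operatorname{var}_{\pi_b}(e^T\psi)\ge-C\tau^{-2}.$$
If $\|b\|_\circ\le C_1\tau$, then $b\pm re\in\mathcal B$ for $0\le r\le\tau$. Hence $\lambda(t+r)+\lambda(t-r)\ge c\lambda(t)$. Integrating over $r$ gives $\lambda(t)\le C/\tau$ at every such point.

On the same interval, (18), (20) and $p\ge C$ give
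$$\frac{d}{dt}\log\pi_b(x)=|\psi(x)|-E_{\pi_b}e^T\psi\ge cp^{L/2}.$$
So the event in (21) confines $t$ to an interval of length at most $Cc_2\tau$. Its probability is at most $Cc_2$, and a small $c_2$ completes the proof. □

**Proof for Theorem 4:** Put $\nu=2p/\varepsilon$ and $\|w\|_*^2=|w|^2/\nu+\varepsilon w_1^2/2$, so that $E\|g\|_*^2=\varepsilon$. Let
$$U_0(x)=|x|^2/2+a\nu\,h(x/\sqrt\nu),\qquad h(z)=\rho(z_1)\rho(|z|^2).$$
Choose the constant $a>0$ so that the derivatives of $ah$ of orders $2$ to $K$ have operator norms at most $1/4$. Then $q_0=e^{-U_0}$ is in the class and has mode $0$.

Let $X$ follow the corresponding posterior. We have $E|X|^2\ge\operatorname{tr}\Sigma\ge4p/5$. The identity $EX^T\nabla U_0(X)=p$ gives $E|X|^2\le4p/3$, and the Poincaré inequality then gives $E|X|^4\le Cp^2$. Hence, for $\varepsilon\le c$,
$$E\big[|X|^2;\,|X|^2\le\nu\big]\ge4p/5-Cp^2/\nu\ge p/2.$$
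The derivative $\partial_1h$ is nonnegative, and is at least $|z|^2$ on the unit ball. From $E\partial_1U_0(X)=0$ we obtain
$$EX_1\le-2r,\qquad r=ap/(4\sqrt\nu)\asymp\sqrt{p\varepsilon}.$$
By concentration, $\delta=P(|X_1|<r)\le e^{-cr^2}$.

Now put $q_1=e^{-U_1}$, where
$$U_1(x)=U_0(x)-a'r^2\{1-\rho'(2x_1/r)\}.$$
The added term depends only on $x_1$, and its $k$th derivative is bounded by $Ca'r^{2-k}$. Since $p\varepsilon^2\ge1$, we have $|w_1|/r\le C\|w\|_*$. So $q_1$ is in the class for a small constant $a'>0$. It equals $q_0$ near $0$, and therefore has the same mode and the same value there.

The ratio $e^{-a'r^2}q_1/q_0$ lies in $(0,1]$ and equals one when $|x_1|\ge r$. Thus the posteriors are within total variation distance $\delta$, and $Z_1/Z_0\ge(1-\delta)e^{a'r^2}$. As $p\varepsilon\ge1/\varepsilon$ is large, $\log(Z_1/Z_0)\ge cp\varepsilon$.

Finally, the laws of $m$ draws are within distance $m\delta\le0.1$. No estimate is within less than $cp\varepsilon/2$ of both values of $\log Z$. The two error probabilities therefore sum to at least $0.9$. □
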